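# DIMENSION-FREE CYCLE BOUNDS FOR THE ROW-BY-ROW METHOD ON MAXCUT RELAXATIONS WITH RANDOM SIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen, Goldfarb, Ma and Scheinberg observed that their row-by-row (RBR) method solves the maxcut semidefinite programming (SDP) relaxation in a number of cycles that hardly depends on the dimension $n$. We prove that random signs in the data are enough to cause this. Suppose that the weights are independent and symmetrically distributed, with total variance at most one in each row. Then the barrier form of the method, with parameter $\sigma$, has expected error $O(n\sigma\log(1/\sigma))$ after $\exp(\sigma^{-O(1)})$ cycles. The graph is arbitrary and may be sparse or dense. For the form with a fixed, sufficiently small Schur complement, we prove a dimension-free bound on graphs of bounded degree with random $\pm1$ weights. Conversely, for each $\sigma$ we construct deterministic matrices with the same normalization on which the barrier form, started at the identity, attains a vanishing fraction of the optimal value for $\Omega(n^{1/20})$ cycles.

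**Key words.** semidefinite programming, row by row method, block coordinate descent, iteration complexity, maximum cut, random signs

**AMS subject classifications.** 90C22, 90C06, 90C60, 60B20

## 1. Introduction.

Let $A$ be a symmetric $n\times n$ matrix with zero diagonal. Up to an additive constant, the maxcut SDP relaxation [8] is

$$v(A):=\max_{X\in\mathcal X}\ \langle A,X\rangle,\qquad \mathcal X:=\{X\succeq0:\ X_{ii}=1,\ i=1,\dots,n\}.\tag{1.1}$$

The RBR method [16] updates one row and column of $X$ at a time, and one pass through the rows is a *cycle*. The method has two forms. The *barrier form* maximizes $\langle A,X\rangle+\sigma\log\det X$ over the current row. The *fixed-margin form* maximizes $\langle A,X\rangle$ while keeping the Schur complement of that row at least $\nu$. The convergence theorem of [16] concerns the first form and gives no rate. The experiments use the second.

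In those experiments, as $n$ grows from 1000 to 4000, the method takes 13 to 15 cycles at moderate accuracy and 87 to 128 cycles at high accuracy [16, Table 5.1]. This raises the question whether the number of cycles is bounded independently of $n$. The test graphs differ in structure, but all of them carry random $\pm1$ weights. We show that the answer depends on that feature.

**Assumption 1.1.** *The entries $A_{ij}$, $i<j$, are independent, each has the same distribution as its negative, and $\sum_j\mathbb EA_{ij}^2\le1$ for every $i$.*

Let $X^k$ be the iterate after $k$ cycles. In the first two theorems the starting point is any positive definite $X^0\in\mathcal X$, and it may depend on $A$.

**Theorem 1.2.** *There is an absolute constant $c$ such that, under Assumption 1.1, the barrier form with $0<\sigma\le1/2$ satisfies*

$$\mathbb E\big[v(A)-\langle A,X^k\rangle\big]\le n\sigma\log(200/\sigma)\qquad\text{for all }k\ge\exp(\sigma^{-c}).$$

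**Theorem 1.3.** *For every $d$ and $\epsilon>0$ there is $\nu_0(d,\epsilon)>0$ with the following property. Let $A$ have independent uniform $\pm1$ entries on the edges of a graph of maximum degree at most $d$, and zeros elsewhere. Then the fixed-margin form with $0<\nu\le\nu_0$ satisfies*

$$\mathbb E\big[v(A)-\langle A,X^k\rangle\big]\le\epsilon n\qquad\text{for all }k\ge1/\nu.$$

**Theorem 1.4.** *For every $\sigma\in(0,1]$ there are a constant $C_\sigma$ and matrices $A$ of arbitrarily large order $n$, with $\sum_jA_{ij}^2\le1$ for all $i$ and $v(A)\ge2n/5$, such that the barrier form started at $X^0=I$ satisfies*

$$\langle A,X^k\rangle\le C_\sigma n^{9/10}\qquad\text{for all }k\le\tfrac12n^{1/20}.$$

Randomizing the signs of the matrices in Theorem 1.4 gives matrices that satisfy Assumption 1.1. Thus, with the magnitudes of the weights held fixed, the signs alone decide between a bounded and a polynomially growing number of cycles. The constants in Theorems 1.2 and 1.3 are very large. These theorems account for the absence of $n$, but not for the small counts seen in practice.

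Low-rank versions of the row update were analyzed by Wang, Chang and Kolter [15] and by Erdogdu, Ozdaglar, Parrilo and Vanli [6]. Their results include local linear convergence and global rates to stationary points. The rate to near-optimality in [6] requires additional Lanczos steps, and its iteration bound is proportional to $n$. Methods based on matrix exponentials [2, 11] need polylogarithmically many iterations at fixed accuracy on every instance. By Theorem 1.4, the barrier form of the RBR method has no such guarantee. We know of no earlier dimension-free bound on its cycles.

Our upper bounds have two parts. First, the RBR method quickly matches every feasible matrix whose squared Frobenius norm is $O(n)$. Second, under Assumption 1.1 some such matrix is nearly optimal, although feasible matrices can have squared norm $n^2$. For random regular and Erdős–Rényi graphs, solutions of this kind arise from the local constructions of Montanari and Sen [12] and Fan and Montanari [7]. In the Erdős–Rényi case they are shown in [7] to attain at least $8/9$ of the optimum. Those arguments use the tree-like structure and the spectrum of the graph. Ours combines a new stability estimate for a regularized SDP with the sign-flip symmetry that Chatterjee [5] used to prove disorder chaos in spin glasses.

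### 1.1. Preliminaries.

We write $i^c$ for the complement of $\{i\}$ and $|\cdot|$ for the Euclidean norm. The operator and Frobenius (Hilbert–Schmidt) norms are $\|\cdot\|$ and $\|\cdot\|_F$. Algorithm 1 restates the updates of [16, Lemmas 3.1 and 3.2].

**Algorithm 1: One cycle of the RBR method for (1.1)**

> For $i=1,\dots,n$:
> 1. Set $a:=A_{i^c,i}$, $B:=X_{i^c,i^c}$ and $\gamma_i:=a^\top Ba$.
> 2. Set $y_i:=\frac12\big(\sigma+\sqrt{\sigma^2+4\gamma_i}\big)$ in the barrier form, or $y_i:=\sqrt{\gamma_i/(1-\nu)}$ in the fixed-margin form.
> 3. Set $X_{i^c,i}:=Ba/y_i$ (zero if $\gamma_i=0$) and $X_{i,i^c}:=X_{i^c,i}^\top$.

The new Schur complement $s_i=1-\gamma_i/y_i^2$ equals $\sigma/y_i$ in the barrier form. In the fixed-margin form it equals $\nu$ whenever $a\neq0$. If $x\sim N(0,X)$, the updated matrix is the covariance obtained by the replacement

$$x_i\leftarrow\frac{(Ax)_i}{y_i}+\sqrt{s_i}\,\zeta,\tag{1.2}$$

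where $\zeta$ is a new independent standard normal variable. This is the familiar link between Gauss–Seidel iteration and Gibbs sampling [9], except that $y_i$ changes with the iterate. Expectation over these auxiliary variables is denoted by $\mathsf E$, and expectation over $A$ by $\mathbb E$.

Let $L$ be the strictly lower triangular part of $A$. For a given cycle put

$$Y:=\operatorname{Diag}(y),\qquad M:=Y-L,\qquad Z:=Y-A.$$

We use three standard facts.

- **(F1)** A function $F$ of independent variables satisfies $\operatorname{Var}F\le\sum_e\mathbb E\operatorname{Var}_eF$, where $\operatorname{Var}_e$ is the variance in the $e$-th variable alone (Efron–Stein; see [4]).
- **(F2)** For $H\succeq0$, the value $\max_{\mathcal X}\langle H,X\rangle$ equals $\min\{\operatorname{Tr}D:D\succeq H,\ D\text{ diagonal}\}$ by duality. It is at most $\frac\pi2\max_{s\in\{\pm1\}^n}s^\top Hs$ [13].
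- **(F3)** For independent, symmetric, integrable random vectors $\ell_j$, symmetrization and contraction [10] give $\mathbb E\max_{|u|\le1}\sum_j(|u^\top\ell_j|-\mathbb E|u^\top\ell_j|)\le2\,\mathbb E|\sum_j\ell_j|$.

Section 2 gives a deterministic rate for the barrier form. Section 3 constructs nearly optimal matrices of small norm and proves Theorem 1.2. Theorems 1.3 and 1.4 are proved in sections 4 and 5.

## 2. A deterministic rate for the barrier form.

Let $\phi(X):=\langle A,X\rangle+\sigma\log\det X$, where $0<\sigma\le1$. We first bound the gradient after a cycle by the progress made during that cycle.

**Lemma 2.1.** *Suppose that a cycle takes $X^-$ to $X$, and let $G:=\sigma X^{-1}-Z$. Then $X\succeq\sigma M^{-1}YM^{-\top}$, and there is a matrix $N$ such that*

$$G=-L^\top Y^{-1/2}NX^{-1/2},\qquad\|N\|_F^2\le\phi(X)-\phi(X^-).$$

*Proof.* Let $x^-$ and $x$ be the Gaussian vectors before and after the cycle, and put

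$$f:=Mx-L^\top x^-,\qquad r:=M^\top x^--Lx.$$

By (1.2), $f\sim N(0,\sigma Y)$ is independent of $x^-$. This gives the first claim, and also $\mathsf Efx^\top=\sigma YM^{-\top}$.

Since $f-r=Y(x-x^-)$ and $f=Zx+L^\top(x-x^-)$, we have

$$M^\top Y^{-1}f=Zx-L^\top Y^{-1}r.$$

Multiplying by $x^\top$ and taking expectations gives $GX=-L^\top Y^{-1}\mathsf Erx^\top$. Hence the formula for $G$ holds with $N:=Y^{-1/2}(\mathsf Erx^\top)X^{-1/2}$. With $\Sigma:=\operatorname{Cov}(r\mid x)$,

$$\|N\|_F^2=\mathsf E\,r^\top Y^{-1}r-\operatorname{Tr}(Y^{-1}\Sigma).\tag{2.1}$$

For the first term, expand

$$f^\top Y^{-1}f-r^\top Y^{-1}r=(x-x^-)^\top(f+r)=x^\top Zx-(x^-)^\top Zx^-.$$

Since $X$ and $X^-$ have the same diagonal, $\mathsf E\,r^\top Y^{-1}r=\sigma n+\langle A,X-X^-\rangle$.

For the second term, note that $\Sigma=M^\top\operatorname{Cov}(x^-\mid x)M$. Computing the determinant of the covariance of $(x^-,x)$ in two ways gives $\det\Sigma=\det(\sigma Y)\det X^-/\det X$. The inequality $t\ge1+\log t$, applied to the eigenvalues of $(\sigma Y)^{-1}\Sigma$, yields

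$$\operatorname{Tr}(Y^{-1}\Sigma)\ge\sigma n+\sigma\log\det X^--\sigma\log\det X.$$

Substitution in (2.1) completes the proof. □

The operator norm of $A$ need not be bounded under Assumption 1.1, so we measure the data by

$$\lambda:=1+\rho(L)+\rho(L^\top),\qquad\rho(H)^2:=\frac1n\max_{X\in\mathcal X}\operatorname{Tr}(HXH^\top).$$

If $VV^\top\preceq X\in\mathcal X$, then $\|AV\|_F\le\lambda\sqrt n$. In particular, $|\langle A,X\rangle|\le\lambda n$ on $\mathcal X$.

**Theorem 2.2.** *Let $\widetilde X\in\mathcal X$ and $K:=\|\widetilde X\|_F^2/n$. For every positive definite $X^0\in\mathcal X$ and every $k\ge2$, the barrier form satisfies*

$$\langle A,\widetilde X-X^k\rangle\le n\sigma\log\frac{e\lambda}{\sigma}+11\,n\,\frac{\lambda^{3/2}}{\sigma^{1/2}}\Big(\frac Kk\Big)^{1/6}.$$

*Proof.* In any cycle, $\sigma\le y_i\le\sigma+\sqrt{\gamma_i}$ and $\gamma_i=\mathsf E(Lx+L^\top x^-)_i^2$. Hence $|y|\le\lambda\sqrt n$. Lemma 2.1 and the arithmetic-geometric mean inequality give

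$$\det X^j\ge\prod_i(\sigma/y_i)\ge(\sigma/\lambda)^n,\qquad j\ge1.\tag{2.2}$$

Thus the nondecreasing sequence $\phi(X^j)$, $j\ge1$, lies in $[-2\lambda n,\lambda n]$. Some cycle $j\in\{2,\dots,k\}$ therefore increases $\phi$ by an amount $g\le6\lambda n/k$. Let $X=X^j$, and let $Y,M,G$ belong to that cycle. By Lemma 2.1, every symmetric $W$ satisfies

$$|\langle G,W\rangle|\le\sqrt{g/\sigma}\,\|LWX^{-1/2}\|_F.\tag{2.3}$$

In particular, $|\langle G,X\rangle|\le\lambda\sqrt{gn/\sigma}$.

Put $\alpha:=(\lambda^3K/(\sigma^3k))^{1/6}$. We may assume $\alpha\le1$, since otherwise the claimed bound exceeds $2\lambda n$. By (F2) there is a diagonal $D\succeq L^\top L$ with $\operatorname{Tr}D\le\lambda^2n$. Let $P$ be the coordinate projection onto the indices with $D_{ii}\le\lambda^2/\alpha^2$ and $y_i\le\lambda/\alpha$. It omits at most $2\alpha^2n$ indices, and

$$\|LP\|\le\lambda/\alpha,\qquad\|MP\|\le2\lambda/\alpha.$$

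Let $W:=P\widetilde XP$ and write $\widetilde X=VV^\top$. Then

$$\langle A,\widetilde X-W\rangle=\langle(I-P)V,\ AV+APV\rangle\le3\alpha\lambda n.$$

Since $X^{-1}\preceq\sigma^{-2}M^\top M$, we have

$$\|LWX^{-1/2}\|_F\le\sigma^{-1}\|(LP)\widetilde X(MP)^\top\|_F\le2\lambda^2\alpha^{-2}\sigma^{-1}\sqrt{Kn}.$$

Finally, $A=Y+G-\sigma X^{-1}$ and $\langle Y,W\rangle\le\langle Y,X\rangle$, so

$$\langle A,W-X\rangle\le\sigma n+\langle G,W-X\rangle\le\sigma n+3\lambda^2\alpha^{-2}\sigma^{-3/2}\sqrt{gKn}\le\sigma n+3\sqrt6\,\alpha\lambda n.$$

Hence $\langle A,\widetilde X-X\rangle\le\sigma n+11\alpha\lambda n$. By monotonicity and (2.2),

$$\langle A,X^k\rangle\ge\phi(X^k)\ge\phi(X)\ge\langle A,X\rangle-n\sigma\log(\lambda/\sigma).\qquad\square$$

**Lemma 2.3.** *Under Assumption 1.1, $\mathbb E\lambda^2\le64$. In particular, $\mathbb Ev(A)\le8n$.*

*Proof.* Let $\ell_j$ be the columns of $L$, and put

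$$F:=\max_{s\in\{\pm1\}^n}|Ls|=\max_{|u|\le1}\sum_j|u^\top\ell_j|.$$

For $|u|\le1$ we have $\sum_j\mathbb E|u^\top\ell_j|\le(n\sum_{i,j}u_i^2\,\mathbb EL_{ij}^2)^{1/2}\le\sqrt n$. Also $\mathbb E|\sum_j\ell_j|^2\le n/2$. Thus (F3) gives $\mathbb EF\le(1+\sqrt2)\sqrt n$.

The function $F$ is 1-Lipschitz in each entry, so (F1) gives $\operatorname{Var}F\le n/2$. By (F2), $\mathbb E\rho(L)^2\le\frac\pi{2n}\mathbb EF^2\le10$. The same bound holds for $L^\top$, and $1+2\sqrt{10}<8$. □

## 3. Nearly optimal solutions of small Frobenius norm.

For $\tau\ge0$ define

$$V_\tau(A):=\max_{X\in\mathcal X}\Big\{\langle A,X\rangle-\frac\tau2\|X\|_F^2\Big\}.$$

Then $V_0=v$, and

$$|V_\tau(A)-V_\tau(A')|\le\sum_{i,j}|A_{ij}-A'_{ij}|.\tag{3.1}$$

**Theorem 3.1.** *There is an absolute constant $c_0$ such that, under Assumption 1.1, for $0<\epsilon\le1/2$ and $\tau=\exp(-\epsilon^{-c_0})$,*

$$\mathbb E[V_0(A)-V_\tau(A)]\le\epsilon n.$$

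*Consequently, the maximizer $\widetilde X$ for $V_\tau(A)$ satisfies*

$$\mathbb E[v(A)-\langle A,\widetilde X\rangle]\le\epsilon n,\qquad\mathbb E\|\widetilde X\|_F^2\le n\exp(\epsilon^{-c_0}).$$

The consequence holds because $V_0-V_\tau$ is the sum of the nonnegative terms $v(A)-\langle A,\widetilde X\rangle$ and $\frac\tau2\|\widetilde X\|_F^2$.

To prove the theorem, we show that a regularized maximizer is insensitive to the weights, whereas random signs force its long-range entries to be sensitive. The quadratic penalty alone does not make the first estimate strong enough. We therefore add a fractional power of $X$, a type of regularizer used for another purpose in [1].

### 3.1. Stability of a regularized solution.

Fix a graph with edge set $E$ and maximum degree at most $d$, where $d\ge2$. Let $A$ be supported on $E$ with $|A_e|\le1$. For $0<\theta\le1$ and $0\le\tau\le1$ put

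$$W_\tau(A):=\max_{X\in\mathcal X}\Big\{\langle A,X\rangle+\frac{3\theta}2\operatorname{Tr}X^{2/3}-\frac\tau2\|X\|_F^2\Big\}.$$

Then $V_\tau\le W_\tau\le V_\tau+\frac32\theta n$. The maximizer $X=X_\tau(A)$ is unique by strict concavity. It is positive definite, because at a singular point the objective has infinite slope toward $I$. Hence

$$A+\theta X^{-1/3}-\tau X=\Lambda\tag{3.2}$$

for a diagonal matrix $\Lambda$. By the implicit function theorem, $X$ is a smooth function of $A$.

**Lemma 3.2.** *Let $b:=3d/\theta$ and $0<\tau\le1$. For every $m\ge1$,*

$$\sum_{e\in E}\Big\|\frac{\partial X}{\partial A_e}\Big\|_F^2\le30\,b^7\Big(m\|X\|_F^2+\frac{n}{\tau m^{1/3}}\Big).$$

*Proof.* Multiply (3.2) by $X$ and take diagonal entries. Since $(X^{2/3})_{ii}\le1$, we get $\Lambda_{ii}\le d+1$, and so $\theta X^{-1/3}-\tau X\preceq(2d+1)I$. The least eigenvalue $\chi$ of $X$ is at most one. Hence $\theta\chi^{-1/3}\le2d+2\le3d$, that is, $X\succeq b^{-3}I$.

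Let $\Gamma$ be the inverse of the negative Hessian of the objective, acting on symmetric matrices. Work in an eigenbasis of $X$ with eigenvalues $\chi_p$. By the divided-difference formula [3, Theorem V.3.3], $\Gamma$ multiplies entry $(p,q)$ by a number $\Gamma_{pq}$. For $\chi_p\ge\chi_q$ and $r=\chi_q/\chi_p$,

$$\frac1{\Gamma_{pq}}=\tau+\frac{\theta}{\chi_p\chi_q^{1/3}(1+r^{1/3}+r^{2/3})}.$$

Therefore

$$\frac1{2b^4}\le\Gamma_{pq}\le\min\Big\{\frac1\tau,\ \frac bd\,\chi_p\chi_q^{1/3}\Big\}.\tag{3.3}$$

Let $\mathcal S$ be the orthogonal projection that keeps the entries with $\min(\chi_p,\chi_q)>m$, and let $\mathcal S':=I-\mathcal S$. Both commute with $\Gamma$. In (3.3), use $\chi_q^{1/3}\le m^{1/3}$ for the entries kept by $\mathcal S'$, and $\chi_q^{1/3}\le m^{-2/3}\chi_q$ for those kept by $\mathcal S$. For symmetric $H$ this gives

$$\begin{aligned}
\|\Gamma\mathcal S'H\|_F^2&\le2(b/d)^2m^{2/3}\operatorname{Tr}(HX^2H),\\
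\|\Gamma^{1/2}\mathcal S'H\|_F^2&\le2(b/d)\,m^{1/3}\operatorname{Tr}(HXH),\\
\|\Gamma^{1/2}\mathcal SH\|_F^2&\le(b/d)\,m^{-2/3}\operatorname{Tr}(HXHX).
\end{aligned}$$

For $e=\{i,j\}$ let $E_e:=e_ie_j^\top+e_je_i^\top$. Define linear maps $\mathcal Eh:=\sum_eh_eE_e$ on $\mathbb R^E$ and $\mathcal Dh:=\operatorname{Diag}(h)$ on $\mathbb R^n$. We need the traces above in three cases.

- For $H=E_e$, we have $\operatorname{Tr}(HX^2H)=(X^2)_{ii}+(X^2)_{jj}$ and $\operatorname{Tr}(HXHX)\le4$.
- For $H=e_ie_i^\top$, the same traces equal $(X^2)_{ii}$ and $1$.
- For $H=\mathcal Eh$, we have $\operatorname{Tr}(HXH)\le\sum_i(\sum_j|H_{ij}|)^2\le2d|h|^2$.

It follows that

$$\begin{aligned}
\|\Gamma\mathcal S'\mathcal E\|_F^2,\ \|\Gamma\mathcal S'\mathcal D\|_F^2&\le b^2m^{2/3}\|X\|_F^2,&\quad\|\Gamma^{1/2}\mathcal S'\mathcal E\|^2&\le4bm^{1/3},\\
\|\Gamma^{1/2}\mathcal S\mathcal E\|_F^2&\le2bm^{-2/3}n,&\quad\|\Gamma^{1/2}\mathcal S\mathcal D\|_F^2&\le bm^{-2/3}n.
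\end{aligned}\tag{3.4}$$

Put $\Theta:=\mathcal D^*\Gamma\mathcal D\succeq(2b^4)^{-1}I$, and let $\Pi$ be the orthogonal projection $\Gamma^{1/2}\mathcal D\Theta^{-1}\mathcal D^*\Gamma^{1/2}$. Differentiate (3.2), using the fact that the diagonal of $X$ is constant. The Jacobian of $X$ with respect to $(A_e)$ is

$$\Gamma^{1/2}(I-\Pi)\Gamma^{1/2}\mathcal E=\Gamma^{1/2}(I-\Pi)\Gamma^{1/2}\mathcal S\mathcal E+\Gamma\mathcal S'\mathcal E-\Gamma\mathcal DJ,$$

where $J:=\Theta^{-1/2}(\Theta^{-1/2}\mathcal D^*\Gamma^{1/2})\Gamma^{1/2}\mathcal S'\mathcal E$. The factor in parentheses has norm one, so $\|J\|^2\le8b^5m^{1/3}$.

By (3.4) and $\|\Gamma\|\le1/\tau$, the squared Frobenius norms of the three terms are at most

$$\frac{2bn}{\tau m^{2/3}},\qquad b^2m^{2/3}\|X\|_F^2,\qquad8b^5m^{1/3}\Big(b^2m^{2/3}\|X\|_F^2+\frac{bn}{\tau m^{2/3}}\Big).$$

Three times their sum is at most the claimed bound. □

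### 3.2. Graphs of bounded degree.

The next lemma is a variance form of Chatterjee's observation [5, Lemma 1].

**Lemma 3.3.** *Let the entries $A_e$, $e\in E$, be independent, symmetric and bounded by one, and let $X=X_\tau(A)$. If the graph distance between $i$ and $j$ is at least the integer $k$, then*

$$k\,\mathbb EX_{ij}^2\le\sum_e\mathbb E\operatorname{Var}_eX_{ij}.$$

*Proof.* By uniqueness, $X_\tau(\Omega A\Omega)=\Omega X_\tau(A)\Omega$ for every diagonal sign matrix $\Omega$. For $0\le r<k$, let $F_r$ be the set of edges leaving the ball of radius $r$ around $i$. Take $\Omega$ to be $-1$ exactly on that ball. Then reversing the signs on $F_r$ reverses the sign of $X_{ij}$.

Hence $X_{ij}$ has mean zero conditionally on the entries outside $F_r$. By (F1), $\mathbb EX_{ij}^2\le\sum_{e\in F_r}\mathbb E\operatorname{Var}_eX_{ij}$. The sets $F_r$ are disjoint, so we may sum over $r$. □

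**Lemma 3.4.** *There is an absolute constant $c_1$ with the following property. Let $A_e=w_e\xi_e$ for $e\in E$, where $|w_e|\le1$ and the $\xi_e$ are independent uniform signs. If $\log(1/\tau)\ge(d/\theta)^{c_1}$, then $\mathbb E[V_0(A)-V_\tau(A)]\le5\theta n$.*

*Proof.* Put $\eta:=\theta/d$. Independently for each $e$, with probability $\eta$, multiply $\xi_e$ by a uniform variable on $[0,1]$. By (3.1), this changes $\mathbb E[V_0-V_\tau]$ by at most $\theta n$. We work with the modified entries.

The law of each modified $\xi_e$ dominates $\eta/2$ times Lebesgue measure on $[-1,1]$. Thus every smooth $F$ satisfies

$$\operatorname{Var}F(\xi_e)\le\frac14\Big(\int_{-1}^1|F'|\Big)^2\le\frac12\int_{-1}^1|F'|^2\le\frac1\eta\,\mathbb EF'(\xi_e)^2.$$

At most $d^k$ vertices lie at distance less than $k$ from a given vertex, and $|X_{ij}|\le1$. For $0<t\le1$, Lemmas 3.2 and 3.3 therefore give

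$$\mathbb E\|X_t\|_F^2\le nd^k+\frac{30b^7}{k\eta}\Big(m\,\mathbb E\|X_t\|_F^2+\frac n{tm^{1/3}}\Big).$$

Let $B:=240\,b^7\eta^{-1}\log d$, and suppose that $\ell:=\log(1/t)\ge B$. Choose $k=\lfloor\ell/(2\log d)\rfloor$ and $m=\ell/B$. Then $d^k\le t^{-1/2}$ and $30b^7/(k\eta)\le1/(2m)$. Rearranging,

$$\mathbb E\|X_t\|_F^2\le\frac{2n}{\sqrt t}+\frac{nB^{4/3}}{t\,(\log(1/t))^{4/3}}.$$

The right side is integrable at $t=0$. Since $dW_t/dt=-\frac12\|X_t\|_F^2$, we obtain

$$\mathbb E[W_0-W_\tau]\le2n\sqrt\tau+\frac{3nB^{4/3}}{2(\log(1/\tau))^{1/3}}\le2\theta n$$

whenever $\log(1/\tau)\ge B^4\theta^{-3}$. This threshold is at most a fixed power of $d/\theta$. Passing from $W$ to $V$ costs $\frac32\theta n$, and undoing the modification costs $\theta n$. □

### 3.3. Arbitrary graphs and weights.

We remove the degree bound by replacing many small weights with a few larger ones. Montanari and Sen [12] compare SDP values by Lindeberg's replacement method after a rank reduction. The solutions needed here have high rank, so we smooth with the logarithmic barrier instead.

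For $0<s\le1/2$ let

$$U_\tau(A):=\max_{X\in\mathcal X}\Big\{\langle A,X\rangle+s\log\det X-\frac\tau2\|X\|_F^2\Big\}.$$

Replacing a maximizer $X$ for $V_\tau$ by $(1-s)X+sI$ shows that

$$V_\tau-sV_0-ns\log(1/s)\le U_\tau\le V_\tau.\tag{3.5}$$

The next estimate is an instance of self-concordance [14].

**Lemma 3.5.** *For every $A$, every $\tau\ge0$ and every pair $e=\{i,j\}$, we have $|\partial^3U_\tau/\partial A_e^3|\le16/s^2$.*

*Proof.* Let $\Psi(X):=-s\log\det X+\frac\tau2\|X\|_F^2$. Let $X$ be the maximizer, and let a dot denote differentiation in $A_e$. Then $\dot U_\tau=\langle E_e,X\rangle$, and $\Psi''[\dot X,H]=\langle E_e,H\rangle$ for every symmetric $H$ with zero diagonal.

Put $N:=X^{-1/2}\dot XX^{-1/2}$. Taking $H=\dot X$ gives

$$s\|N\|_F^2\le\langle X^{1/2}E_eX^{1/2},N\rangle\le2\|N\|_F.$$

Differentiating the same identity shows that the third derivative of $U_\tau$ equals

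$$\langle E_e,\ddot X\rangle=\Psi''[\dot X,\ddot X]=-\Psi'''[\dot X,\dot X,\dot X]=2s\operatorname{Tr}N^3.$$

Its absolute value is at most $2s(2/s)^3$. □

*Proof of Theorem 3.1.* Set $s:=(\epsilon/30)^2$, $\delta:=s^3$ and $d:=\lceil\delta^{-4}\rceil$. Form $A'$ from $A$ independently for each pair $e$, as follows. If $|A_e|\ge\delta$, keep the entry. Otherwise replace it by $\delta\operatorname{sgn}(A_e)$ with probability $A_e^2/\delta^2$, and by zero with the remaining probability. Then $A'$ also satisfies Assumption 1.1.

Condition on the magnitudes $|A_e|$. Each replaced entry and its replacement have mean zero, equal variance, and third absolute moments at most $\delta A_e^2$. Replace the entries one at a time and apply Taylor's theorem with Lemma 3.5. For every $t\ge0$,

$$|\mathbb EU_t(A)-\mathbb EU_t(A')|\le\frac{16}{6s^2}\,2\delta\sum_e\mathbb EA_e^2\le3sn.\tag{3.6}$$

Form $A''$ by deleting $A'_{ij}$ if $|A'_{ij}|>1/\delta$, or if row $i$ or row $j$ of $A'$ has more than $d$ nonzero entries. Nonzero entries of $A'$ have magnitude at least $\delta$. Hence $|A'_{ij}|\le(A'_{ij})^2/\delta$, and a row has at most $\delta^{-2}$ nonzero entries in expectation. By independence and Markov's inequality,

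$$\mathbb E|A'_{ij}-A''_{ij}|\le\Big(\delta+\frac1\delta\cdot\frac{2}{\delta^2d}\Big)\mathbb E(A'_{ij})^2\le3\delta\,\mathbb E(A'_{ij})^2.$$

Conditionally on the magnitudes in $A'$, Lemma 3.4 applies to $\delta A''$ with $\theta=\delta^2$. Also $V_{\delta\tau}(\delta A'')=\delta V_\tau(A'')$. Thus, if $\log(1/\tau)\ge(d/\delta^2)^{c_1}$, then (3.1) gives

$$\mathbb E[V_0(A')-V_\tau(A')]\le5\delta n+6\delta n.$$

Now apply (3.5) to both $A$ and $A'$, together with (3.6) and Lemma 2.3:

$$\mathbb E[V_0(A)-V_\tau(A)]\le n\big(11\delta+6s+16s+2s\log(1/s)\big)\le\epsilon n.$$

The threshold $(d/\delta^2)^{c_1}$ is at most a fixed power of $1/\epsilon$. □

*Proof of Theorem 1.2.* Apply Theorem 2.2 to the matrix $\widetilde X$ of Theorem 3.1, with $\epsilon=\sigma$. Hölder's inequality and Lemma 2.3 give $\mathbb E[\lambda^{3/2}K^{1/6}]\le8^{3/2}(\mathbb EK)^{1/6}$. Using also Jensen's inequality for the logarithm,

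$$\frac1n\,\mathbb E[v(A)-\langle A,X^k\rangle]\le\sigma+\sigma\log\frac{8e}\sigma+\frac{250}{\sigma^{1/2}}\Big(\frac{\exp(\sigma^{-c_0})}{k}\Big)^{1/6}.$$

For a suitable absolute $c$, the last term is at most $\sigma$ when $k\ge\exp(\sigma^{-c})$. Finally, $8e^3<200$. □

**Remark 3.6.** The error bound in Theorem 1.2 is also a relative one whenever the expected row norms are bounded below on average. To see this, choose a uniformly random vertex set $F$. Put $s_j=1$ on $F$ and $s_i=\operatorname{sgn}\sum_{j\in F}A_{ij}$ elsewhere, with ties set to $1$. Jensen's and Khintchine's inequalities give

$$\mathbb Ev(A)\ge\mathbb E\,s^\top As\ge\frac1{2\sqrt2}\sum_i\mathbb E\Big(\sum_jA_{ij}^2\Big)^{1/2}.$$

After scaling, this covers random $\pm1$ or Gaussian weights on any regular graph of positive degree, and on $G(n,p)$ for every $p\ge1/n$.

## 4. The RBR method with a fixed Schur complement.

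The fixed-margin form need not increase a potential function, and Lemma 2.1 does not apply to it. We argue instead that many negative eigenvalues of $Z$ would amplify the noise in (1.2) beyond what the bounded objective permits.

**Theorem 4.1.** *For $d,K\ge1$ and $0<\epsilon<1$ there is $\nu_0(d,K,\epsilon)>0$ with the following property. Let $A$ have entries in $\{0,\pm1\}$, with at most $d$ nonzero entries in each row. If $0<\nu\le\nu_0$ and $k\ge1/\nu$, then the fixed-margin form, started at any positive definite $X^0\in\mathcal X$, satisfies*

$$\langle A,\widetilde X-X^k\rangle\le4\epsilon n\qquad\text{for all }\widetilde X\in\mathcal X\text{ with }\|\widetilde X\|_F^2\le Kn.$$

*Proof.* Zero rows of $A$ do not affect the other rows. We discard them and use $n$ as an upper bound on the dimension. Put

$$B:=\frac{144d^2}\epsilon,\qquad\beta:=\frac{\epsilon^2}{9d^2K},\qquad\eta:=\frac\beta{12B}.$$

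We will choose an integer $S$ large, then $\theta\le1/2$ small, and then $\nu_0\le1/2$ small, all in terms of $d,K,\epsilon$. An index $t$ refers to cycle $t$. We have $y_i^t\le2d$ and $\|M_t\|,\|Z_t\|\le3d$, and (1.2) reads

$$M_tx^t=L^\top x^{t-1}+\sqrt\nu\,Y_t\zeta^t.$$

*Step 1: a cycle with little movement.* Let $g^t:=Lx^t+L^\top x^{t-1}$. Then $\mathsf Ex_i^tg_i^t=(1-\nu)y_i^t$ and $y_i^t\,\mathsf Ex_i^tx_i^{t-1}=\mathsf Eg_i^tx_i^{t-1}$. The update of row $i$ changes the objective by $2\,\mathsf E(x_i^t-x_i^{t-1})g_i^t$. Hence

$$D_t:=\sum_iy_i^t\,\mathsf E(x_i^t-x_i^{t-1})^2=\langle A,X^t-X^{t-1}\rangle+2\nu\operatorname{Tr}Y_t.\tag{4.1}$$

In particular, the objective falls by at most $4d\nu n$ in one cycle. Consider the last $J:=\lfloor\epsilon/(4d\nu)\rfloor$ cycles up to cycle $k$. It suffices to find among them a cycle $t$ with $\langle A,\widetilde X-X^t\rangle\le3\epsilon n$. By (4.1), the sum of $D_t$ over these cycles is at most $3dn$.

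The coefficient of $\sqrt\nu\,\zeta^t$ in $x^{t+j}$ is the matrix $G_{t,j}$ given by

$$G_{t,-1}=0,\qquad G_{t,0}=M_t^{-1}Y_t,\qquad M_{t+j}G_{t,j}=L^\top G_{t,j-1}\quad(j\ge1).$$

Let $h_{t,j}:=\|Y_{t+j}^{1/2}(G_{t,j}-G_{t,j-1})\|_F$. Independence of the $\zeta^t$ gives $D_u\ge\nu\sum_{t+j=u}h_{t,j}^2$.

For small $\nu$ we have $J-S\ge\epsilon/(16d\nu)$. Averaging over the first $J-S$ of our cycles, we find $t\ge2$ with

$$\frac{D_t}\nu+\sum_{j=0}^Sh_{t,j}^2+\frac1{\nu S}\sum_{j=1}^SD_{t+j}\le Bn.\tag{4.2}$$

Fix this $t$, and write $G_j$ and $h_j$ for $G_{t,j}$ and $h_{t,j}$. Since $\sum_{j=1}^S1/j\ge\log S$, some $s\in\{0,\dots,S-1\}$ satisfies $(s+1)h_{s+1}^2\le Bn/\log S$. By the Cauchy–Schwarz inequality,

$$h_{s+1}\sum_{j=0}^sh_j\le\frac{Bn}{\sqrt{\log S}}.\tag{4.3}$$

*Step 2: most $y_i$ are bounded below and nearly constant.* Let $u\ge2$. The variable $g_i^u$ contains the new noise of the most recently updated neighbor of $i$, with coefficient $\pm\sqrt\nu$. This noise is independent of the rest of $g_i^u$ and of $x_i^{u-1}$. Therefore

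$$y_i^u\ge\sqrt\nu,\qquad\sum_i\frac1{y_i^t}\le\frac{D_t}\nu\le Bn.$$

With (4.2), the first inequality gives

$$\mathsf E|x^u-x^{u-1}|^2\le BS\sqrt\nu\,n,\qquad t\le u\le t+S.\tag{4.4}$$

Since $y_i^u=(\mathsf E(g_i^u)^2/(1-\nu))^{1/2}$ and $\|L\|\le d$, it follows that

$$\sum_{j=1}^S\|Y_{t+j}-Y_t\|_F^2\le C\sqrt\nu\,n,$$

where $C$ depends only on $d,B,S$.

Call row $i$ *light* if $y_i^t<\eta$. Call it *unsteady* if $|y_i^{t+j}-y_i^t|>\theta y_i^t$ for some $1\le j\le S$. There are at most $B\eta n$ light rows. Counting separately the rows with $y_i^t<\theta$, there are at most $B\theta n+C\theta^{-4}\sqrt\nu\,n$ unsteady rows. This is at most $2B\theta n$ for small $\nu$.

*Step 3: $Z_t$ has at most $\beta n$ eigenvalues below $-\epsilon$.* Suppose otherwise, and let $\mathcal V$ be the corresponding spectral subspace. Let $\mathcal W$ consist of the vectors $w$ such that

- $G_0w\in\mathcal V$;
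- $w$, $G_sw$ and $G_{s+1}w$ vanish on the light rows;
- $G_0w,\dots,G_Sw$ vanish on the unsteady rows.

Since $G_0$ is invertible, for small $\theta$ we have

$$\dim\mathcal W\ge(\beta-3B\eta-2B(S+1)\theta)n\ge\beta n/2.$$

Take a unit vector $w\in\mathcal W$. Put $z_j:=G_jw$, and write $|z|_Y^2:=z^\top Y_tz$. From $Y_tw=M_tz_0$ we get $|z_0|\ge\eta/(3d)$. Hence $z_0^\top Z_tz_0\le-\epsilon(\eta/3d)^2$.

For $j\ge1$, the vector $z_j$ is obtained from $z_{j-1}$ by one pass of coordinate minimization of the form $z^\top Z_{t+j}z$. That form therefore does not increase. Replacing $Z_{t+j}$ by $Z_{t+j+1}$ changes its value at $z_j$ by at most $2\theta|z_j|_Y^2$. Also $Z_{t+s+1}z_s=M_{t+s+1}(z_s-z_{s+1})$. Together these facts give

$$\epsilon\Big(\frac\eta{3d}\Big)^2\le-z_0^\top Z_tz_0\le\frac{3d}\eta\,|z_s|_Y\,|z_{s+1}-z_s|_Y+2\theta\sum_{j=0}^s|z_j|_Y^2.$$

Sum this over an orthonormal basis of $\mathcal W$. Outside the unsteady rows $y_i^t\le2y_i^{t+j}$, so the sum of $|z_j-z_{j-1}|_Y^2$ over the basis is at most $2h_j^2$. The sum of $|z_j|_Y^2$ is then at most $2(h_0+\dots+h_j)^2$. By (4.2) and (4.3),

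$$\frac{\epsilon\beta}2\Big(\frac\eta{3d}\Big)^2\le\frac{6dB}{\eta\sqrt{\log S}}+4\theta S^2B.$$

This is false when $S$ is large and $\theta$ is then chosen small.

*Step 4: comparison with $\widetilde X$.* Step 3 gives

$$-\langle Z_t,\widetilde X\rangle\le\epsilon n+3d\sqrt{\beta n}\sqrt{Kn}=2\epsilon n.$$

Moreover,

$$(1-\nu)\operatorname{Tr}Y_t=\mathsf E(x^t)^\top g^t=\langle A,X^t\rangle-\mathsf E(x^t)^\top L^\top(x^t-x^{t-1}).$$

By (4.4), $\operatorname{Tr}Y_t\le\langle A,X^t\rangle+\epsilon n$ for small $\nu$. Thus

$$\langle A,\widetilde X\rangle=\operatorname{Tr}Y_t-\langle Z_t,\widetilde X\rangle\le\langle A,X^t\rangle+3\epsilon n.\qquad\square$$

*Proof of Theorem 1.3.* We may assume $d\ge1$ and $\epsilon\le1$. Apply Theorem 3.1 to $A/\sqrt d$. It gives $\widetilde X$ with $\mathbb E[v(A)-\langle A,\widetilde X\rangle]\le\epsilon n/3$ and $\mathbb E\|\widetilde X\|_F^2\le K_0n$, where $K_0$ depends only on $d$ and $\epsilon$.

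Let $K:=6dK_0/\epsilon$. The event $\|\widetilde X\|_F^2>Kn$ has probability at most $\epsilon/(6d)$, and $\langle A,\widetilde X-X^k\rangle\le2dn$ always. Outside this event apply Theorem 4.1 with $\epsilon/12$ in place of $\epsilon$. The three errors add up to $\epsilon n$. □

## 5. Instances that require polynomially many cycles.

The example for Theorem 1.4 contains a large complete bipartite graph, on which the iterates would normally align at an exponential rate. We attach one small pair of blocks for each cycle after the first. Each pair is held fixed except during its own cycle, when it cancels the growth. A related failure of growth for ordered matrix products is used in [17] for Oja's algorithm. There the sequence of matrices is chosen freely, whereas here a single matrix $A$ must generate it.

### 5.1. The construction.

Fix $\sigma\in(0,1]$ and a large integer $T$. The rows form the following blocks, listed in the order in which they are updated:

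$$U,\ V,\ R,\ S,\ C_2,\ D_2,\ \dots,\ C_T,\ D_T,\ P,\ Q.$$

The sizes are

$$|U|=|V|=T^{12},\qquad|R|=|S|=|P|=|Q|=T^{20},\qquad|C_j|=|D_j|=T.$$

For $i\in B$ and $i'\in B'$ set $A_{ii'}:=c(B,B')/\sqrt{|B||B'|}$. The coefficients $c$ are symmetric, and Table 5.1 lists the nonzero ones.

**Table 5.1.** *Couplings between blocks, $2\le j\le T$.*

| Purpose | Coefficients |
|---|---|
| reference direction | $c(U,V)=T^6/2$ |
| clock | $c(R,S)=\sigma$, $\ c(R,V)=\sigma/T$ |
| main bipartite graph | $c(P,Q)=1$ |
| cancellation | $c(C_j,P)=1$, $\ c(D_j,P)=-1$, $\ c(C_j,D_j)=3\sigma$ |
| reading the clock | $c(C_j,R)=c(D_j,R)=T^{-2}$ |
| release time | $c(C_j,V)=-(jT^3-3\sigma\sqrt T)/T^6$, $\ c(D_j,V)=-j/T^3$ |

A row in block $B$ has squared norm $\sum_{B'}c(B,B')^2/|B|$, which is at most one for large $T$. Also $n\le5T^{20}$. The matrix that is all ones on $P\cup Q$ and the identity elsewhere shows that $v(A)\ge2T^{20}\ge2n/5$.

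### 5.2. The iterates.

In this subsection $\|\cdot\|$ is the $L^2$ norm of a random variable, and $O(a)$ also denotes a random variable of norm $O(a)$. Implied constants depend only on $\sigma$.

For each block put

$$z_B:=|B|^{-1/2}\sum_{i\in B}x_i,\qquad f_B:=\sum_{B'}c(B,B')z_{B'}.$$

Always $\|z_B\|\le\sqrt{|B|}$. Since $X^0=I$, the $z_B$ are initially independent standard normal variables. Let $\omega$ be the initial value of $z_V$.

The rows in a block are identical and mutually uncoupled. By (1.2), updating the block gives $z_B=f_B/y+\sqrt{\sigma/y}\,\zeta$, where $y^2-\sigma y=\|f_B\|^2/|B|$. We have

$$0\le y-\sigma\le\frac{\|f_B\|^2}{\sigma|B|},\qquad0\le y-\frac{\|f_B\|}{\sqrt{|B|}}\le\sigma.$$

These yield two estimates for the updated value, the second for $f_B\ne0$:

$$z_B=\frac{f_B}\sigma+O\Big(1+\frac{\|f_B\|^3}{|B|}\Big),\tag{5.1}$$

$$z_B=\sqrt{|B|}\,\frac{f_B}{\|f_B\|}+O\Big(\frac{|B|}{\|f_B\|}+\frac{|B|^{1/4}}{\|f_B\|^{1/2}}\Big).\tag{5.2}$$

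**Lemma 5.1.** *For large $T$ and $1\le t\le T$, the values after cycle $t$ satisfy*

$$z_V^t=T^6\omega+O(T),\qquad z_R^t,\ z_S^t=tT^5\omega+O(T),\qquad z_P^t,\ z_Q^t=O(1).$$

*Proof.* We argue by induction over the updates. The hypotheses are the weaker bounds $\|z_R\|,\|z_S\|\le2T^6$ and $\|z_P\|\le T^{1/4}$ at all earlier times. They hold initially. The estimates below have constants independent of $t$, so they restore these bounds when $T$ is large.

*The blocks $U$ and $V$.* At the first update of $U$ we have $1/2\le y\le3/2$. Thus $z_U$ has norm at least $T^6/3$ and direction $z_U/\|z_U\|=\omega+O(T^{-6})$.

At all times $f_U=\frac12T^6z_V$ and $f_V=\frac12T^6z_U+O(T^5)$. By (5.2), each later update of either block produces $T^6$ times the current direction of the other, plus $O(1)$. The direction therefore moves by $O(T^{-6})$ per update. Hence $z_V^t=T^6\omega+O(T)$.

*The blocks $R$ and $S$.* We have $f_R=\sigma(z_S^{t-1}+T^5\omega)+O(1)$ and $f_S=\sigma z_R^t$. Both have norm $O(T^6)$. By (5.1),

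$$z_R^t=z_S^{t-1}+T^5\omega+O(1),\qquad z_S^t=z_R^t+O(1).$$

Summing over the cycles proves the claim for these blocks.

*The blocks $C_j$ and $D_j$.* Write $z:=z_P^{t-1}$. The preceding estimates show that, in cycle $t$,

$$\begin{aligned}
f_{C_j}&=(t-j)T^3\omega+z+3\sigma\big(z_{D_j}^{t-1}+\sqrt T\,\omega\big)+O(1),\\
f_{D_j}&=(t-j)T^3\omega-z+3\sigma z_{C_j}^t+O(1).
\end{aligned}$$

If $j\ne t$, both equal $(t-j)T^3\omega+O(\sqrt T)$. Then (5.2) gives

$$z_{C_j}^t,\ z_{D_j}^t=\operatorname{sgn}(t-j)\sqrt T\,\omega+O(1/T).\tag{5.3}$$

Consequently $\sum_{j\ne t}(z_{C_j}^t-z_{D_j}^t)=O(1)$.

If $j=t\ge2$, then (5.3) for the previous cycle gives $z_{D_t}^{t-1}+\sqrt T\,\omega=O(1/T)$. Thus $f_{C_t}=z+O(1)$. Since $\|z\|\le T^{1/4}$, two applications of (5.1) yield

$$z_{C_t}^t=z/\sigma+O(1),\qquad f_{D_t}=2z+O(1),\qquad z_{D_t}^t=2z/\sigma+O(1).$$

*The blocks $P$ and $Q$.* For $t\ge2$, (5.1) gives $z_Q^{t-1}=z/\sigma+O(1)$. Therefore

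$$f_P=z_Q^{t-1}+\sum_j(z_{C_j}^t-z_{D_j}^t)=\frac{z+z-2z}\sigma+O(1)=O(1).$$

For $t=1$ we have $f_P=z_Q^0+O(1)=O(1)$ directly. In both cases (5.1) gives $z_P^t=O(1)$, and then $z_Q^t=O(1)$. □

*Proof of Theorem 1.4.* The objective after cycle $t$ is

$$\langle A,X^t\rangle=\sum_{B,B'}c(B,B')\,\mathsf Ez_B^tz_{B'}^t.$$

For $t\le T$, the pair $U,V$ contributes at most $T^{18}$. By Lemma 5.1, all other pairs together contribute $O(T^{12})$. Hence $\langle A,X^t\rangle=O(n^{9/10})$. Finally, $T\ge(n/5)^{1/20}\ge\frac12n^{1/20}$. □

## 6. Conclusion.

For independent symmetric weights with bounded row variances, the barrier form of the RBR method, with a suitable parameter, reaches any fixed expected error per row in a number of cycles independent of the dimension and of the graph. The fixed-margin form has a dimension-free bound for random $\pm1$ weights of bounded degree and small $\nu$. With adversarial signs, the barrier form can need polynomially many cycles.

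Three questions remain open here. We do not know whether the bound $\exp(\epsilon^{-c_0})$ in Theorem 3.1 can be made polynomial in $1/\epsilon$; by Theorem 2.2, this would also make the number of cycles polynomial in $1/\epsilon$. We have not determined the true worst-case exponent in Theorem 1.4. Finally, we have not extended Theorem 1.3 to general weights or unbounded degrees.

## REFERENCES

[1] Z. Allen-Zhu, Z. Liao, and L. Orecchia, *Spectral sparsification and regret minimization beyond matrix multiplicative updates*, Proc. 47th ACM STOC, 2015.

[2] S. Arora and S. Kale, *A combinatorial, primal-dual approach to semidefinite programs*, Proc. 39th ACM STOC, 2007.

[3] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[4] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[5] S. Chatterjee, *Spin glass phase at zero temperature in the Edwards–Anderson model*, arXiv:2301.04112.

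[6] M. A. Erdogdu, A. Ozdaglar, P. A. Parrilo, and N. D. Vanli, *Convergence rate of block-coordinate maximization Burer–Monteiro method for solving large SDPs*, arXiv:1807.04428.

[7] Z. Fan and A. Montanari, *How well do local algorithms solve semidefinite programs?*, Proc. 49th ACM STOC, 2017, pp. 604–614.

[8] M. X. Goemans and D. P. Williamson, *Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming*, J. ACM, 42 (1995), pp. 1115–1145.

[9] J. Goodman and A. D. Sokal, *Multigrid Monte Carlo method. Conceptual foundations*, Phys. Rev. D, 40 (1989), pp. 2035–2071.

[10] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[11] Y. T. Lee and S. Padmanabhan, *An $\widetilde O(m/\varepsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints*, arXiv:1903.01859.

[12] A. Montanari and S. Sen, *Semidefinite programs on sparse random graphs and their application to community detection*, arXiv:1504.05910.

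[13] Yu. Nesterov, *Semidefinite relaxation and nonconvex quadratic optimization*, Optim. Methods Softw., 9 (1998), pp. 141–160.

[14] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[15] P.-W. Wang, W.-C. Chang, and J. Z. Kolter, *The Mixing method: low-rank coordinate descent for semidefinite programming with diagonal constraints*, arXiv:1706.00476.

[16] Z. Wen, D. Goldfarb, S. Ma, and K. Scheinberg, *Row by row methods for semidefinite programming*, tech. rep., Columbia University, 2009.

[17] *Linear regret for Oja's algorithm under oblivious rank-one rewards*, arXiv:2612.14446.
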